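# Extra-Gradient Method with Oscillating Anchoring: Nonlinear Lower Bounds and the Sharp Exponent 3/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the residual rates of Boţ and Chenchene's Extra-Gradient method with flexible anchoring can be improved, for a fixed step size $\theta<1/L$ and the anchor as starting point. For every $p\in(3/4,1)$ we construct admissible anchoring parameters whose worst-case residual is $\Theta(k^{-1})$ over affine monotone $L$-Lipschitz operators, but $\Theta(k^{-p})$ over all monotone $L$-Lipschitz operators. The parameters are arbitrarily small relative perturbations of the standard ones. The general estimate of Boţ and Chenchene gives the same exponent $p$, so this exponent is tight although no affine example can show it. Conversely, all nonnegative parameters with worst-case rate $O(k^{-1})$ on the skew-symmetric operators of the plane have rate $O(k^{-3/4})$ on all monotone $L$-Lipschitz operators. The exponent $3/4$ cannot be increased.

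## 1 Introduction

A vanishing pull towards a reference point, known as anchoring or Tikhonov regularization, is a standard way to accelerate methods for the equation
$$M(x)=0,\tag{1.1}$$
where $M$ is a monotone and $L$-Lipschitz operator on a real Hilbert space $H$. Halpern [10] used such a term for nonexpansive maps. Sabach and Shtern [18] proved that it yields the residual rate $O(k^{-1})$, and Lieder [15] found the best constant. Yoon and Ryu [21], and then Lee and Kim [13], obtained the same rate for anchored Extra-Gradient methods, improving on the rate $O(k^{-1/2})$ of the unanchored method [8].

These results concern particular anchoring coefficients. Following the continuous time analysis of Boţ and Nguyen [3], Boţ and Chenchene [2] allowed a general sequence $(\varepsilon^k)_k$ in their Generalized Extra-Anchored-Gradient method (G-EAG):
$$\begin{aligned}y^{k+1}&=x^k-\theta\varepsilon^k(x^k-v)-\theta M(x^k),\\ x^{k+1}&=x^k-\theta\varepsilon^{k+1}(x^{k+1}-v)-\theta M(y^{k+1}).\end{aligned}\tag{1.2}$$
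Here $\theta\in(0,1/L)$ and $v\in H$ is the anchor. Under the conditions
$$\varepsilon^k\to0,\qquad \sum_k\varepsilon^k=+\infty,\qquad \frac{|\varepsilon^{k+1}-\varepsilon^k|}{\varepsilon^k}\to0,\tag{1.3}$$
they proved strong convergence and an abstract residual estimate in terms of the increments of $(\varepsilon^k)_k$ [2, Theorem 2.3]. For $\varepsilon^k=\frac{\alpha}{\theta(k+\beta)}$ with $\alpha>1$, it gives $O(k^{-1})$. Chen's recent analysis of related methods [4] is also driven by the increments of the parameters.

Such estimates ignore cancellation between increments, and one may ask how much is lost. The usual way to decide tightness is to test affine operators, and in each case of Table 1.1 they attain the worst-case rate. Shehu's recent lower bounds for irregular anchoring coefficients [19] also test rotations, together with contractions.

| Reference | Method | Operator attaining the rate |
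|---|---|---|
| [7, 8] | Extra-Gradient | Bilinear game |
| [21] | Extra-Anchored-Gradient | Biaffine game |
| [15, 16] | Optimal Halpern iteration | Affine map |
| [20] | Anchored flow with coefficient $\alpha t^{-q}$ | Plane rotation |

*Table 1.1: Tight rates and their extremal operators.*

In this paper, we show that for G-EAG affine operators can miss the worst-case rate by a power of $k$. We also determine the critical exponent when the affine rate is optimal. Gaps between linear and nonlinear behaviour are known for other methods, such as the heavy ball method [14]. To our knowledge, no polynomial gap caused by the anchoring parameters was known in Hilbert space.

### 1.1 Contribution

Throughout, $x^0=v$. Let $R_k$ be the supremum of $\|M(x^k)\|$ over all Hilbert spaces, all monotone $L$-Lipschitz operators $M$, and all $v$ with $\operatorname{dist}(v,\operatorname{zer}M)\le1$. Let $R_k^{\rm aff}$ be the same supremum over affine $M$. Let $R_k^{\rm rot}$ be the supremum over the *rotations* $M(x)=\mathrm i\omega x$, $|\omega|\le L$, on $\mathbb C\simeq\mathbb R^2$, with $v=1$. Thus $R_k^{\rm rot}\le R_k^{\rm aff}\le R_k$.

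For $\alpha>1$, $\beta>0$, $0<\eta\le\frac1{10}\min\{1,\alpha-1\}$ and $p\in[\frac34,1)$, we consider
$$\varepsilon^k:=\frac{\alpha_k}{\theta(k+\beta)},\qquad \alpha_k:=\alpha+\eta\sum_{j\ge1:\ 4^j\le k}2^{-(2p-1)j}\cos\big(2^j\log(k+\beta)\big).\tag{1.4}$$
For every fixed $\theta\in(0,1/L)$, we prove the following.

- For any nonnegative sequence $(\varepsilon^k)_k$, the rate $R_k^{\rm rot}=O(k^{-1})$ implies $R_k=O(k^{-3/4})$, cf. Theorem 2.3.
- The sequence (1.4) satisfies (1.3) and has $R_k^{\rm aff}=\Theta(k^{-1})$. If $p>3/4$, then $R_k=\Theta(k^{-p})$. If $p=3/4$, then $R_k=k^{-3/4-o(1)}$. The lower bounds use cocoercive operators in dimension at most $\log_2k$, cf. Theorem 3.5.
- For $p>3/4$, a single cocoercive operator on $\ell^2$ has residual at least $ck^{-p}/\log k$ for all large $k$, cf. Corollary 3.6. Hence the exponent that [2, Theorem 2.3] gives for (1.4) cannot be improved, cf. Remark 3.1.

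### 1.2 Background and Preliminaries

An operator is *$1/L$-cocoercive* if $\|M(x)-M(x')\|^2\le L\langle M(x)-M(x'),x-x'\rangle$ for all $x,x'$. It is then monotone and $L$-Lipschitz. The classical results that we use are stated in the Appendix.

Replacing $M$ by $\theta M$ and $\varepsilon^k$ by $a_k:=\theta\varepsilon^k$, we assume in all lemmas and proofs that $\theta=1$ and $L<1$. The constants $c,C>0$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on $L$, on the parameter sequence and on fixed exponents. They never depend on the operator or on the iteration indices.

For $M(x)=\lambda x$ on $\mathbb C$ and $v=1$, the iterate $x^k=\xi_k(\lambda)$ is a polynomial of degree at most $2k$ with $\xi_k(0)=1$. With $T:=1-\lambda+\lambda^2$, it satisfies $\xi_0=1$ and
$$\xi_{k+1}-T\xi_k=a_{k+1}(1-\xi_{k+1})-\lambda a_k(1-\xi_k).\tag{1.5}$$
The propagator of this recursion is
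$$P(m,k):=\prod_{j=m}^{k-1}\frac{T+\lambda a_j}{1+a_{j+1}}.$$
Bernstein's inequality gives, for every parameter sequence,
$$R_k^{\rm rot}=\max_{|\omega|\le L}|\omega\,\xi_k(\mathrm i\omega)|\ge\frac L{2k+1}.\tag{1.6}$$

### 1.3 Continuous Time Analysis

The following discussion is heuristic and is not used in the proofs. Consider the flow $\dot x+M(x)+\frac{\alpha(t)}t(x-v)=0$, and put $\sigma:=2p-1\ge\frac12$. A term $\nu^{-\sigma}\cos(\nu\log t)$ of $\alpha(t)$ acts as a force with decreasing frequency $\nu/t$.

A linear operator has fixed frequencies. It resonates with this force only while $\log t$ crosses an interval of length $\nu^{-1/2}$, which produces a residual of order $\nu^{1/2-\sigma}/t\le1/t$. The time-dependent operator $z\mapsto(\kappa+\mathrm i\nu)z/t$ stays in resonance and produces the residual $\nu^{1-\sigma}/t$. For $\nu\approx\sqrt t$, beyond which the discretization damps the oscillation, this is $t^{-p}$. Persistent resonance of nonlinear oscillators with such forces is known in physics as autoresonance [6].

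The difficulty is to realize this motion with one time-independent monotone operator. Compare two times whose logarithms differ by $h$. For an oscillation of amplitude $A_\nu$, the change of frequency costs about $h\nu A_\nu^2$ in the monotonicity inequality, while the damping $\kappa$ gains at most about $\kappa A_\nu^2$. Thus the damping does not suffice for $h\gg1/\nu$.

We pay for the deficit with slower oscillations. If all dyadic frequencies are present, with $A_\nu\propto\nu^{-\gamma}$ and $\gamma>1/2$, then $h\sum_{\nu>1/h}\nu A_\nu^2\lesssim A_{1/h}^2$. The oscillation with $\nu\approx1/h$ therefore compensates for all faster ones. The resulting curve is a lacunary helix, like those in Assouad's embeddings of snowflaked metrics [1].

## 2 A General Upper Bound for the Extra-Anchored-Gradient Method

In this section we write $g_k:=M(x^k)$, $e_k:=x^k-y^k$ and $S(s,n):=\sum_{s<k\le n}a_k$. We fix $x^*\in\operatorname{zer}M$ with $\|v-x^*\|\le1$.

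### 2.1 Technical Lemmas

The first lemma adapts the two Lyapunov estimates of [2, Lemmas 2.1 and 2.2] to parameters with no regularity.

**Lemma 2.1 (A priori estimates).** *Let $0\le a_k\lesssim(k+1)^{-1}$. Then $\|x^k-v\|\lesssim1$, and*
$$\|g_{k+1}\|^2+c\|e_{k+1}\|^2\le\|g_k\|^2+C(k+1)^{-2},\tag{2.1}$$
$$\|g_k\|+\|x^{k+1}-x^k\|\lesssim(k+1)^{-1/2}.\tag{2.2}$$

*Proof.* Put $y:=y^{k+1}$, $f:=M(y)$ and $\bar x:=x^k-f$. Then $x^{k+1}=(\bar x+a_{k+1}v)/(1+a_{k+1})$ and $\bar x-y=g_k-f+a_k(x^k-v)$. Since $\langle f,y-x^*\rangle\ge0$ and $L<1$,
$$\begin{aligned}\|\bar x-x^*\|^2&\le\|x^k-x^*\|^2-\|x^k-y\|^2+\|\bar x-y\|^2\\&\le\|x^k-x^*\|^2-c\|x^k-y\|^2+Ca_k^2\|x^k-v\|^2.\end{aligned}$$
Hence $\max\{1,\|x^k-x^*\|^2\}$ grows by a factor of at most $1+Ca_k^2$ in step $k$, and is bounded. As $x^k-y=g_k+O(a_k)$, the same inequality gives
$$c\|g_k\|^2\le\|x^k-x^*\|^2-\|x^{k+1}-x^*\|^2+C(k+1)^{-1}.$$
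In particular, $\sum_{n/2\le k\le n}\|g_k\|^2\lesssim1$.

Next, with $e:=e_{k+1}$ and $\iota:=C/(k+1)$, we have
$$\|g_k-f-e\|\le\iota,\qquad\|f+x^{k+1}-x^k\|\le\iota,\qquad\|g_{k+1}-f\|\le L\|e\|.$$
Monotonicity gives $\langle g_{k+1}-g_k,f\rangle\le\iota\|g_{k+1}-g_k\|\le\iota(2\|e\|+\iota)$. Therefore
$$\begin{aligned}\|g_{k+1}\|^2-\|g_k\|^2&=2\langle g_{k+1}-g_k,f\rangle+\|g_{k+1}-f\|^2-\|g_k-f\|^2\\&\le-(1-L^2)\|e\|^2+6\iota\|e\|+2\iota^2,\end{aligned}$$
and Young's inequality yields (2.1). It follows that $\|g_n\|^2\le\min_{n/2\le k\le n}\|g_k\|^2+C/n\lesssim1/n$. Finally, $\|f\|\le2\|g_k\|+Ca_k$, which completes the proof of (2.2). ∎

The next lemma takes cancellation in the parameters into account. Its proof approaches the last iterate through windows of halving length, a device also used for stochastic gradient descent in [11].

**Lemma 2.2 (Comparison).** *Let $p\in[\frac34,1)$ and $0\le a_k\lesssim(k+1)^{-1}$. Suppose that the following hold.*

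*(A) For all large $n$ and all integers $s\in[n/2,n)$, with $m:=n-s$, there are real numbers $b_k,E_k$, $s\le k\le n$, such that $0\le b_k\lesssim1/n$, $a_k=b_k+E_k-E_{k-1}$ for $s<k\le n$, and*
$$\sum_{k=s+1}^n|b_k-b_{k-1}|+\Big(\frac1m\sum_{k=s}^nE_k^2\Big)^{1/2}\lesssim\frac{m^{1-p}}n.$$

*(B) For some power of two $Q\ge2$, we have $\limsup_ne^{-S(\lceil n/Q\rceil,n)}<Q^{-p}$.*

*Then $R_n\lesssim n^{-p}$.*

*Proof.* By translation, let $v=0$. Fix $n$ and $s$ as in (A), with $m\ge n^{2-2p}$.

*Step 1: an implicit sequence.* Since $M$ is maximal monotone, we can define $\hat x^s:=x^s$ and
$$\hat x^k=\hat x^{k-1}-b_k\hat x^k-M(\hat x^k),\qquad s<k\le n.$$
Monotonicity gives $(1+b_k)\|\hat x^k-x^*\|\le\|\hat x^{k-1}-x^*\|+b_k$, so $\|\hat x^k\|\lesssim1$. Put $\hat z_k:=M(\hat x^k)+b_k\hat x^k$, which equals $\hat x^{k-1}-\hat x^k$ for $k>s$. Strong monotonicity of $M+b_kI$ at the points $\hat x^{k-1},\hat x^k$ gives
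$$(1+b_k)\|\hat z_k\|\le\|\hat z_{k-1}\|+C|b_k-b_{k-1}|.$$
By (A) and $p\ge3/4$, we have $|E_k|\lesssim n^{1/2-p}\le n^{p-1}$. Thus $\sum_{j=s+1}^k\log(1+b_j)=S(s,k)+O(n^{p-1})$, and
$$\|M(\hat x^k)\|\le(1+Cn^{p-1})e^{-S(s,k)}\|g_s\|+Cm^{1-p}/n.\tag{2.3}$$

*Step 2: comparison in mean square.* Put $w_k:=(1+E_k)x^k-\hat x^k$ and $f_k:=M(y^k)-M(\hat x^k)$. Subtracting the two recursions gives
$$(1+b_k)w_k+f_k=w_{k-1}+r_k,\qquad r_k:=b_kE_kx^k+E_{k-1}(x^k-x^{k-1}).\tag{2.4}$$
By (2.2), $(1+m)\|r_k\|^2\lesssim E_k^2+E_{k-1}^2$. Since $w_k=(y^k-\hat x^k)+e_k+E_kx^k$, monotonicity gives $\langle f_k,w_k\rangle\ge-\|f_k\|\,\|e_k+E_kx^k\|$. Taking squared norms in (2.4) and applying Young's inequality on both sides, we obtain
$$\|w_k\|^2+\tfrac12\|f_k\|^2\le(1+\tfrac1m)\|w_{k-1}\|^2+C\big(E_k^2+E_{k-1}^2+\|e_k\|^2\big).$$
Multiply by $(1+1/m)^{s-k}\in[1/3,1]$ and sum over $k$. We have $w_s=E_sx^s$, and (2.1) gives $\sum_{k=s+1}^n\|e_k\|^2\lesssim\|g_s\|^2+m/n^2$. Since $\|g_k-M(\hat x^k)\|\le\|f_k\|+\|e_k\|$, it follows that
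$$\frac1m\sum_{k=s+1}^n\|g_k-M(\hat x^k)\|^2\lesssim\frac{\|g_s\|^2}m+\frac{m^{2-2p}}{n^2}.$$
Now $m^{-1/2}\le n^{p-1}$ and $S(s,n)\lesssim1$. Together with (2.3), this shows that some $k\in[s+m/2,n]$ satisfies
$$\|g_k\|\le(1+Cn^{p-1})e^{-S(s,k)}\|g_s\|+Cm^{1-p}/n.\tag{2.5}$$

*Step 3: the last iterate.* Start from $s=\lceil n/2\rceil$ and apply (2.5) repeatedly, each time with the new index $k$ in place of $s$, until $n-k<n^{2-2p}$. The distance to $n$ is at least halved each time. So there are $O(\log n)$ applications, and the additive errors sum to $O(n^{-p})$. For the final index, (2.1) gives $\|g_n\|\le\|g_k\|+Cn^{-p}$, and $S(k,n)=o(1)$. Hence, uniformly over all instances,
$$\|g_n\|\le(1+o(1))\,e^{-S(\lceil n/2\rceil,n)}\|g_{\lceil n/2\rceil}\|+Cn^{-p}.$$
Applying this $\log_2Q$ times and using (B), we find $\vartheta<1$ such that
$$n^pR_n\le\vartheta\,\lceil n/Q\rceil^pR_{\lceil n/Q\rceil}+C$$
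for all large $n$. Each $R_n$ is finite by (2.2), so $n^pR_n$ is bounded. ∎

### 2.2 Main Convergence Result

**Theorem 2.3 (From rotations to nonlinear operators).** *Let $\theta\in(0,1/L)$ and let $(\varepsilon^k)_k$ be any nonnegative sequence. If $R_k^{\rm rot}=O(k^{-1})$, then $R_k=O(k^{-3/4})$.*

*Proof.* The assumption means that $|\xi_k(\mathrm i\omega)|\lesssim1/(k|\omega|)$ for $0<|\omega|\le L$. We verify the hypotheses of Lemma 2.2 with $p=3/4$.

*Step 1: size and Fourier sums.* For $\lambda=\mathrm iL$, the recursion (1.5) gives
$$L\max\{a_k,a_{k+1}\}\le|a_{k+1}-\mathrm iLa_k|\lesssim(1+a_k+a_{k+1})/k.$$
Hence $a_k\lesssim(k+1)^{-1}$. For $\lambda=\mathrm i\omega$ with $0<|\omega|\le L$, we have $T=e^{-\mathrm i\omega}+O(\omega^2)$. So for large $n$ and $k\in[n/4,2n]$, (1.5) becomes
$$\xi_k-e^{-\mathrm i\omega}\xi_{k-1}=a_k+O\Big(\frac{|\omega|}n+\frac1{n^2|\omega|}\Big).$$
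Multiply by $e^{\mathrm i\omega k}$ and sum over an interval of integers $I\subset[n/4,2n]$. The left side telescopes, and we get
$$\Big|\sum_{k\in I}a_ke^{\mathrm i\omega k}\Big|\lesssim\frac{1+|I|\omega^2}{n|\omega|}.\tag{2.6}$$
For $L<|\omega|\le\pi$, the same bound follows from $a_k\lesssim1/n$.

*Step 2: condition (A).* For a power of two $h\ge1$, let $N_h$ be the centered fourfold convolution of the uniform distribution on $\{0,\dots,h-1\}$. It is supported in $[-2h,2h]$, and $N_1$ is the unit mass at $0$. Its Fourier transform satisfies, for $|\omega|\le\pi$,
$$\widehat N_h(\omega)=\Big(\frac{\sin(h\omega/2)}{h\sin(\omega/2)}\Big)^4\lesssim(1+h|\omega|)^{-4},\qquad0\le1-\widehat N_h(\omega)\lesssim h^2\omega^2.$$
The sequence $G_h(k):=\sum_{j\le k}(N_h-N_{2h})(j)$ is supported in $[-4h,4h]$, and these bounds give $|\widehat G_h(\omega)|\lesssim h^2|\omega|(1+h|\omega|)^{-6}$.

Let $h^2\le n$, and let $W\subset[n/2,n]$ be an interval of at most $4h^2$ integers. The convolutions below involve only the values of $a$ on the $5h$-neighbourhood $I$ of $W$. By (2.6), the Fourier transform of $a\mathbf 1_I$ is $O\big((1+h|\omega|)^2/(n|\omega|)\big)$. Parseval's identity therefore yields
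$$\sum_{k\in W}|(a*G_h)_k|^2\lesssim\frac{h^4}{n^2}\int_{-\pi}^\pi\frac{d\omega}{(1+h|\omega|)^8}\lesssim\frac{h^3}{n^2},\tag{2.7}$$
$$\sum_{k\in W}|(a*N_h)_k-(a*N_h)_{k-1}|^2\lesssim\frac1{n^2}\int_{-\pi}^\pi\frac{d\omega}{(1+h|\omega|)^4}\lesssim\frac1{hn^2}.\tag{2.8}$$

Given $s$ and $m=n-s$, choose $h$ with $h^2\le m<4h^2$. Set $b:=a*N_h$ and $E:=\sum_{h'<h}a*G_{h'}$, where $h'$ runs over powers of two. On $[s,n]$ we have $0\le b_k\lesssim1/n$ and $E_k-E_{k-1}=a_k-b_k$. By (2.8) and the Cauchy–Schwarz inequality, the variation of $b$ on $[s,n]$ is $O(\sqrt h/n)$.

To bound $E$, cover $[s,n]$ by $O(m/h'^2)$ intervals to which (2.7) applies with $h'$. The root mean square of $a*G_{h'}$ on $[s,n]$ is then $O(\sqrt{h'}/n)$, and summing over $h'$ gives $O(\sqrt h/n)$. Since $\sqrt h\le m^{1/4}$, condition (A) holds.

*Step 3: condition (B).* Put $\pi_k:=\prod_{j=k+1}^n(1+a_j)^{-1}$ for $0\le k\le n$, and $\pi_{-1}:=0$. The numbers $\pi_k-\pi_{k-1}$ form a probability vector. Solving (1.5) gives
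$$\xi_n=P(0,n)+\sum_{k=1}^nP(k,n)\frac{a_k-\lambda a_{k-1}}{1+a_k}.$$
Fix $Q$, and let $\lambda=\mathrm iu/n$ with $|u|\le Q$. Then $T+\lambda a_j=\exp(-\lambda+O_Q(n^{-2}+a_j/n))$, and $\sum_{j\le n}a_j\lesssim\log n$. Hence, uniformly in $|u|\le Q$,
$$e^{\mathrm iu}\xi_n(\mathrm iu/n)=\chi_n(u)+o(1),\qquad\chi_n(u):=\sum_{k=0}^n(\pi_k-\pi_{k-1})e^{\mathrm iuk/n}.$$
Thus $|\chi_n(u)|\le\min\{1,C/|u|\}+o(1)$, with $C$ independent of $Q$. The Fejér kernel
$$\frac1Q\int_{-Q}^Q\Big(1-\frac{|u|}Q\Big)e^{\mathrm iut}\,du=\Big(\frac{\sin(Qt/2)}{Qt/2}\Big)^2$$
is nonnegative, and it is at least $1/2$ for $0\le t\le2/Q$. Consequently,
$$e^{-S(\lceil n/Q\rceil,n)}\le\pi_{\lceil n/Q\rceil}\le\frac2Q\int_{-Q}^Q|\chi_n(u)|\,du\le\frac{C\log Q}Q+o(1).$$
For large $Q$ this gives (B). ∎

## 3 An Oscillating Choice of $\varepsilon^k$

From now on the parameters are given by (1.4), and $\sigma:=2p-1\in[\frac12,1)$. Since $\sum_{j\ge1}2^{-j/2}<\frac52$, we have $|\alpha_k-\alpha|\le\frac14$ and $\alpha_-:=\inf_k\alpha_k>1$. Estimating the increments term by term gives
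$$|\alpha_{k+1}-\alpha_k|\lesssim\begin{cases}k^{1/2-p}&\text{if $k+1$ is a power of }4,\\k^{-p}&\text{otherwise.}\end{cases}\tag{3.1}$$
In particular, (1.3) holds.

### 3.1 Technical Lemmas

**Lemma 3.1 (Affine operators).** *Uniformly on $\Omega:=\{\lambda:\operatorname{Re}\lambda\ge0,\ |\lambda|\le L\}$, we have $|\lambda\xi_k(\lambda)|\lesssim1/k$. Moreover, $R_k^{\rm aff}\lesssim1/k$.*

*Proof.* Let $m\ge\max\{1,\beta\}$ be an integer, let $I\subset[m,2m]$ be an interval of integers, and let $0<|\omega|\le\pi$. We first show that
$$|\omega|\,\Big|\sum_{k\in I}a_ke^{\mathrm i\omega k}\Big|\lesssim\frac1m.\tag{3.2}$$
Let $\nu=2^j\le\sqrt{2m}$ and $f(t):=\omega t\pm\nu\log(t+\beta)$. If $|\omega|\ge2\nu/m$ or $|\omega|\le\nu/(6m)$, then $f'$ is monotone on $[m,2m]$ and has distance at least $|\omega|/2$ from $2\pi\mathbb Z$. Lemma A.1(i) gives $|\omega||\sum_Ie^{\mathrm if(k)}|\lesssim1$. The same bound holds for $f(t)=\omega t$.

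At most four powers of two $\nu$ remain. For these, $|f''|\asymp\nu/m^2$ and $|\omega|<2\nu/m$, so Lemma A.1(ii) gives $|\omega||\sum_Ie^{\mathrm if(k)}|\lesssim\sqrt\nu$. The term of frequency $\nu$ in $\alpha_k$ is present on a subinterval of $I$, with coefficient $\eta\nu^{-\sigma}\le\nu^{-1/2}$. Hence $|\omega||\sum_I\alpha_ke^{\mathrm i\omega k}|\lesssim1$, and summation by parts gives (3.2).

For $\lambda\in\Omega$ we have $|1-T|\ge(1-L)|\lambda|$ and
$$|T|^2=1-2|1-\lambda|^2\operatorname{Re}\lambda-|\lambda|^2+|\lambda|^4\le1-(1-L^2)|\lambda|^2.$$
Thus $|T+\lambda a_j|\le1+Ca_j^2$, and $|P(j,k)|\lesssim(j/k)^{\alpha_-}$ for $1\le j\le k$.

Define $q_m:=0$ and $q_{k+1}:=Tq_k+a_{k+1}-\lambda a_k$. By (3.2) and the maximum principle, the polynomials $(1-z)\sum_{j\in I}a_jz^{\max I-j}$ are $O(1/m)$ on the unit disc. Evaluating them at $z=T$ gives $|\lambda q_k|\lesssim1/m$ for $m\le k\le2m$. The difference $r_k:=\xi_k-q_k$ satisfies
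$$(1+a_{k+1})r_{k+1}=(T+\lambda a_k)r_k+\lambda a_kq_k-a_{k+1}q_{k+1}.$$
Therefore $\lambda\xi_k=P(m,k)\lambda\xi_m+O(1/m)$ for $m\le k\le2m$. Composing these identities over consecutive dyadic blocks gives
$$|\lambda\xi_k|\lesssim\sum_{j\ge0:\ 2^j\le k}(2^j/k)^{\alpha_-}2^{-j}\lesssim1/k.$$

Finally, if $M(x)=A(x-x^*)$, then $M(x^k)=A\xi_k(A)(v-x^*)$. The numerical range of the complexification of $A$ lies in $\Omega$, so Lemma A.2(ii) concludes the proof. ∎

We now build the slow operator. It depends on constants $\kappa,K,D\ge1$ and on an integer $n$, which are chosen in this order. **All statements hold for $n$ sufficiently large, depending on $\kappa,K,D$. Constants depend on $\kappa$ or $K$ only where a subscript says so, and never on $D$, $n$ or $\nu$.**

Put $\rho_k:=\log\frac{k+\beta}{k-1+\beta}$ for $k\ge n$, and $\rho_k:=\rho_n$ for $k\le n$. Define $\tau_k$ by $\tau_n=\log(n+\beta)$ and $\tau_k-\tau_{k-1}=\rho_k$, so that $\tau_k=\log(k+\beta)$ for $k\ge n$. For $0\le s\le k\le4n$,
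$$\frac1{5n}\le\rho_k\le\frac2n,\qquad\tau_k-\tau_s\asymp\frac{k-s}n,\qquad|\rho_k-\rho_s|\lesssim\frac{\tau_k-\tau_s}n.\tag{3.3}$$

Let $J:=\lfloor\log_4n\rfloor$ and $\nu\in\{2,4,\dots,2^J\}$, so that $\nu^2\le n$. Let $\Pi_\nu$ be the projection of $\mathbb C$ onto the centered disc of radius $r_\nu:=K\nu^{-1/2}$. Define
$$B_{\nu,k}(z):=\lambda_{\nu,k}z+\frac\nu n(z-\Pi_\nu z),\qquad\lambda_{\nu,k}:=\frac\kappa n+\mathrm i\nu\rho_k.$$
These operators are monotone, vanish at $0$, and are $\Lambda$-Lipschitz with $\Lambda:=(\kappa+3\nu)/n$. For large $n$ we have $\Lambda\le4n^{-1/2}\le L$ and $3\Lambda^2\le\nu/n$. The projection term will make the early iterates compatible with the late ones.

Starting from $z_{\nu,0}=w_{\nu,0}=1$, let
$$\begin{aligned}w_{\nu,k+1}&=z_{\nu,k}-a_k(z_{\nu,k}-1)-B_{\nu,k}(z_{\nu,k}),\\z_{\nu,k+1}&=z_{\nu,k}-a_{k+1}(z_{\nu,k+1}-1)-B_{\nu,k+1}(w_{\nu,k+1}).\end{aligned}\tag{3.4}$$
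The amplitudes are described by $m_k:=\frac1n\sum_{0\le l<k-n}e^{-\kappa l/n}$. This sequence is nondecreasing, vanishes for $k\le n$, and lies in $[e^{-\kappa},3]$ for $2n\le k\le4n$.

**Lemma 3.2 (Resonance).** *Let $K$ be sufficiently large, depending on $\kappa$. For any choice of $\zeta_k\in\{z_{\nu,k},w_{\nu,k}\}$, $n/2\le k\le4n$, we have $|\zeta_k|\le r_\nu$ and*
$$c\,\nu^{-\sigma}m_k-C_\kappa\nu^{-1}\le|\zeta_k|\le C\nu^{-\sigma}m_k+C_\kappa\nu^{-1},\tag{3.5}$$
$$\zeta_s=e^{\mathrm i\nu(\tau_k-\tau_s)}\zeta_k+O_\kappa(\tau_k-\tau_s)\qquad\text{for }n/2\le s<k.\tag{3.6}$$

*Proof.* We omit the index $\nu$.

*Step 1: the indices $k\le n$.* Here $B_k=B$ and $\lambda_k=\lambda$ do not depend on $k$, so Lemma 2.1 gives $|z_k|\lesssim1$. We have
$$|z-B(z)|\le\Big(1-\frac\nu n+\frac{\Lambda^2}2\Big)|z|+\frac{\nu r}n,\qquad|B(w_{k+1})-B(z_k)|\le\Lambda^2|z_k|+Ca_k.$$
Hence $|z_{k+1}|\le(1-\frac\nu{2n})|z_k|+\frac{\nu r}n+\frac C{k+1}$. Iterating from $\lfloor k/2\rfloor$ to $k$ gives
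$$|z_k|\le2r+\frac{C_0n}{\nu k},\qquad1\le k\le n.$$
Let $\hat z_k=\xi_k(\lambda)$ and $\hat w_{k+1}$ be the iterates for the linear operator $z\mapsto\lambda z$. By Lemma 3.1, after enlarging $C_0$, both have modulus at most $C_0n/(\nu k)$.

Set $k_0:=\lceil C_0n/(\nu r)\rceil$. If $K\ge8C_0$ and $n$ is large, then $k_0\le2C_0n/(\nu r)\le n/4$. From $k_0$ on, the linear iterates lie in the disc, so they also satisfy the recursion with the operator $B$. The difference $d_k:=z_k-\hat z_k$ has $|d_{k_0}|\le4r$.

For $k_0\le k<n$, put $d':=w_{k+1}-\hat w_{k+1}$ and $f:=B(w_{k+1})-B(\hat w_{k+1})$. Then $|d'-d_k|\le(a_k+\Lambda)|d_k|$, $|f|\lesssim\Lambda|d_k|$ and $\langle f,d'\rangle\ge0$. Thus
$$(1+a_{k+1})^2|d_{k+1}|^2=|d_k-f|^2\le\big(1+C\Lambda(a_k+\Lambda)\big)|d_k|^2.$$
Since $\sum_{k\le n}\Lambda(a_k+\Lambda)\lesssim1$ and $\alpha_->1$, we get $|d_k|\lesssim rk_0/k\lesssim n/(\nu k)$. Consequently,
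$$|z_k|\lesssim\nu^{-1}\quad(n/4\le k\le n),\qquad|w_k|\lesssim\nu^{-1}\quad(n/2\le k\le n),\tag{3.7}$$
with constants independent of $K$. This proves (3.5) for $k\le n$. For large $K$, the points in (3.7) lie in the disc.

*Step 2: the linear recursion.* Continue the sequences beyond $n$ with the projection term deleted. We prove (3.5) and (3.6) for this continuation. Since (3.5) implies $|\zeta_k|\le C_\kappa\nu^{-1/2}$, the continuation stays in the disc when $K\ge C_\kappa$, and then it coincides with (3.4).

For $n/2\le k\le4n$ the recursion reads
$$z_k=T_kz_{k-1}+\frac{a_k-\lambda_ka_{k-1}}{1+a_k},\qquad T_k:=\frac{1-\lambda_k(1-a_{k-1}-\lambda_{k-1})}{1+a_k}.$$
We use $|\lambda_k|\le C_\kappa\nu/n$, $\nu^2\le n$ and $1-\lambda+\lambda^2=\exp(-\lambda+\lambda^2/2+O(|\lambda|^3))$. They give
$$T_k=e^{-\mathrm i\nu\rho_k-\kappa/n-\delta_k}+O_\kappa(\nu/n^2),\qquad0\le\delta_k:=\log(1+a_k)+\tfrac12\nu^2\rho_k^2\lesssim1/n.$$
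In particular $|z_k|\le C_\kappa$, and
$$z_k=e^{-\mathrm i\nu\rho_k-\kappa/n-\delta_k}z_{k-1}+a_k+O_\kappa(\nu/n^2).\tag{3.8}$$
By (3.8) and the first line of (3.4), both $z_k$ and $w_k$ equal $e^{-\mathrm i\nu\rho_k}z_{k-1}+O_\kappa(1/n)$. This proves (3.6), and it reduces (3.5) to the case $\zeta_k=z_k$.

*Step 3: the resonant term.* Let $k>n$. Solve (3.8) from the index $n$, using (3.7) and $\nu/n\le1/\nu$:
$$e^{\mathrm i\nu\tau_k}z_k=\sum_{j=n+1}^k\frac{W_j}{j+\beta}\,\alpha_je^{\mathrm i\nu\tau_j}+O_\kappa(\nu^{-1}),\qquad W_j:=\exp\Big(-\sum_{l=j+1}^k\big(\tfrac\kappa n+\delta_l\big)\Big).$$
The weights $W_j\in(0,1]$ increase with $j$, and $W_j\asymp e^{-\kappa(k-j)/n}$. Expand the cosines in $\alpha_j$ into exponentials. Since $\nu^2\le n$, the product $\alpha_je^{\mathrm i\nu\tau_j}$ contains the constant term $\frac\eta2\nu^{-\sigma}$ for every $j>n$. Its contribution is $\asymp\nu^{-\sigma}m_k$.

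Every other term is a multiple of $e^{\mathrm i\omega\tau_j}$ with $\nu/2\le|\omega|\le3\sqrt n$, and is present on an interval of indices. The absolute values of the coefficients have bounded sum. By Lemma A.1(i), sums of $e^{\mathrm i\omega\tau_j}$ over subintervals of $[n,4n]$ are $O(n/\nu)$. The weights $W_j/(j+\beta)$ have supremum and total variation $O(1/n)$. By summation by parts, these terms contribute $O(1/\nu)$ in total, which proves (3.5). ∎

One more coordinate serves as a clock. Let $\mu:=1/(32\alpha+16)$. Let $u_k$ and $u'_k$ be the $x$- and $y$-iterates for the operator $u\mapsto\mu u/n$ on $\mathbb R$ with anchor $1$, and set $u_0':=1$.

**Lemma 3.3 (Clock).** *Let $n<k\le4n$ and $0\le s<k$. If $u\in\{u_k,u'_k\}$ and $\tilde u\in\{u_s,u'_s\}$, then $\tilde u-u\gtrsim(k-s)/n$.*

*Proof.* Put $\lambda:=\mu/n$, $G:=\lambda(1-\lambda)$ and $q_j:=(1-u_j)/G$. By (1.5), $q_0=0$ and
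$$(1+a_{j+1})q_{j+1}=1+(1-G+\lambda a_j)q_j.$$
We claim that $0\le q_j\le t/(\alpha+\frac12)$, where $t:=j+1+\beta$. Suppose this holds for $j$. For large $n$ we have $\lambda a_jt\le\frac14$, so the right side of the recursion is at most $(t+\alpha+\frac34)/(\alpha+\frac12)$. Also $(1+a_{j+1})(t+1)\ge t+\alpha+\frac34$. This proves the claim for $j+1$.

For $j\le4n$ it follows that $Gq_j\le4\mu$ and
$$(1+a_{j+1})(q_{j+1}-q_j)=1-(a_{j+1}+G-\lambda a_j)q_j\ge1-\frac{\alpha+1/4}{\alpha+1/2}-4\mu=\frac1{8\alpha+4}.$$
Thus $q_{j+1}-q_j\asymp1$ and $u_j-u_{j+1}\asymp1/n$. Moreover, $u'_{j+1}-u_j=O(1/n)$, and
$$u'_{j+1}-u_{j+1}=G(a_jq_j-a_{j+1}q_{j+1})+\lambda(u'_{j+1}-u_j).$$
This is $O(1/n)$ for all $j\le4n$. By (3.1), it is uniformly $o(1/n)$ for $n/4\le j\le4n$. The second bound proves the lemma when $s\ge n/2$. When $s<n/2$ we have $k-s>n/2$, and the first bound suffices. ∎

We assemble the coordinates in $H_n:=\mathbb R\times\mathbb C^J\simeq\mathbb R^{2J+1}$. Fix an exponent $\gamma>1/2$, and let $c_\nu$ be proportional to $\nu^{\sigma-\gamma}$, with $c_\nu>0$ and $\sum_\nu c_\nu^2=1$. Set
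$$v:=(D,(c_\nu)_\nu),\qquad x^k:=(Du_k,(c_\nu z_{\nu,k})_\nu),\qquad y^k:=(Du'_k,(c_\nu w_{\nu,k})_\nu),$$
$$M_k\big(Du,(c_\nu z_\nu)_\nu\big):=\big(D\mu u/n,\,(c_\nu B_{\nu,k}(z_\nu))_\nu\big).$$
The next lemma removes the dependence of $M_k$ on $k$. Its final step, extension from finitely many points, is the standard interpolation argument of performance estimation [17].

**Lemma 3.4 (Interpolation).** *There are $\kappa,K,D$ such that, for all large $n$, some $1/L$-cocoercive operator $M\colon H_n\to H_n$ satisfies $M(0)=0$ and*
$$M(x^k)=M_k(x^k),\qquad M(y^k)=M_k(y^k)\qquad\text{for }0\le k\le4n.$$

*Proof.* Take $X\in\{x^k,y^k\}$. Take either $X'\in\{x^s,y^s\}$ with $s\le k$, or $X'=0$ with $s:=k$. We show that $V:=M_k(X)-M_s(X')$ satisfies
$$\|V\|^2\le L\langle V,X-X'\rangle.\tag{3.9}$$
Write $X=(Du,(c_\nu\zeta_\nu)_\nu)$ and $X'=(D\tilde u,(c_\nu\zeta'_\nu)_\nu)$. Put
$$U:=D|u-\tilde u|,\qquad d_\nu:=\zeta_\nu-\zeta'_\nu,\qquad Z^2:=\sum_\nu c_\nu^2|d_\nu|^2.$$
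Let $h:=\tau_k-\tau_s$ if $k>n$, and $h:=0$ otherwise. By (3.3) and Lemma 3.3,
$$|\rho_k-\rho_s|\lesssim h/n,\qquad h\lesssim U/D.$$
If $h>0$, then $|\zeta_\nu|\le r_\nu$ by Lemma 3.2. Since $B_{\nu,k}(z)-B_{\nu,s}(z)=\mathrm i\nu(\rho_k-\rho_s)z$, we obtain
$$n\|V\|^2\le\frac{\mu^2}nU^2+32Z^2+CK^2h^2,\tag{3.10}$$
$$n\langle V,X-X'\rangle\ge\mu U^2+\kappa Z^2+\Phi-C_1\Sigma,\tag{3.11}$$
where
$$\Phi:=\sum_\nu c_\nu^2\,\nu\,\big\langle(I-\Pi_\nu)\zeta_\nu-(I-\Pi_\nu)\zeta'_\nu,\,d_\nu\big\rangle\ge0,\qquad\Sigma:=h\sum_\nu c_\nu^2\,\nu\,|\zeta_\nu||d_\nu|.$$
The key estimate is
$$C_1\Sigma\le\Phi+C_2Z^2+C_{\kappa,K}h^2,\tag{3.12}$$
in which $C_2$ does not depend on $\kappa$ or $K$. It is trivial for $h=0$, so let $k>n$ and $s<k$.

*Case 1: $s<n/2$.* Here $h\asymp1$. Put $t_\nu:=\max\{|\zeta_\nu'|-r_\nu,0\}$. Since $\zeta_\nu$ lies in the disc, $|d_\nu|\le2r_\nu+t_\nu$ and $\Phi\ge\sum_\nu c_\nu^2\nu t_\nu^2$. By Young's inequality and $\nu r_\nu^2=K^2$,
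$$C_1h\nu|\zeta_\nu||d_\nu|\le C\nu r_\nu(2r_\nu+t_\nu)\le\nu t_\nu^2+CK^2.$$
Summing with the weights $c_\nu^2$ gives (3.12).

*Case 2: $s\ge n/2$.* If $\nu h\le1$, then $|1-e^{\mathrm i\nu h}|\ge\nu h/2$, and (3.6) gives
$$\nu h|\zeta_\nu|\le2|d_\nu|+C_\kappa h.\tag{3.13}$$
So these frequencies contribute at most $3Z^2+C_\kappa h^2$ to $\Sigma$.

For the other frequencies, put $A_\nu:=c_\nu\nu^{-\sigma}m_k\le3$, which is proportional to $\nu^{-\gamma}$. By (3.5) and $m_s\le m_k$, both $c_\nu|\zeta_\nu|$ and $c_\nu|d_\nu|$ are at most $CA_\nu+C_\kappa c_\nu/\nu$. If there are frequencies with $\nu h>1$, let $\nu_1$ be the smallest. Because $\gamma>1/2$, their contribution to $\Sigma$ is at most
$$Ch\sum_{\nu\ge\nu_1}\nu A_\nu^2+C_\kappa h\sum_{\nu\ge\nu_1}\frac{c_\nu^2}\nu\le Ch\nu_1A_{\nu_1}^2+C_\kappa h^2.$$
If $\nu_1=2$, then $h>1/2$ and this is $O_\kappa(h^2)$. Otherwise the frequency $\nu_0:=\nu_1/2$ satisfies $\frac12<\nu_0h\le1$. The lower bound in (3.5), together with (3.13), gives
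$$A_{\nu_1}\le A_{\nu_0}\le Cc_{\nu_0}|\zeta_{\nu_0}|+C_\kappa\nu_0^{-1}\le CZ+C_\kappa h.$$
Since $h\nu_1\le2$, this proves (3.12).

Now fix $\kappa:=C_2+32/L$, and then $K$ as in Lemma 3.2. Since $h\lesssim U/D$, we can fix $D$ so large that the terms containing $h^2$ in (3.10) and (3.12) are each at most $L\mu U^2/4$. For large $n$ we then have
$$n\|V\|^2\le\tfrac34L\mu U^2+32Z^2\le Ln\langle V,X-X'\rangle,$$
which is (3.9).

By (3.9), the assignments $0\mapsto0$ and $X\mapsto X-\frac2LM_k(X)$ define a single-valued nonexpansive map on a finite subset of $H_n$. Lemma A.3 extends it to a nonexpansive map $N\colon H_n\to H_n$. The operator $M:=\frac L2(I-N)$ has the required properties. ∎

### 3.2 Main Lower Bound

**Theorem 3.5 (Separation).** *Let $\theta\in(0,1/L)$, and let $(\varepsilon^k)_k$ be given by (1.4), with $\alpha>1$, $\beta>0$, $0<\eta\le\frac1{10}\min\{1,\alpha-1\}$ and $p\in[\frac34,1)$. Then (1.3) holds and $R_k^{\rm aff}=\Theta(k^{-1})$. Moreover:*

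1. *If $p>3/4$, then $R_k=\Theta(k^{-p})$.*
2. *If $p=3/4$, then $R_k=O(k^{-3/4})$, and $R_k=\Omega(k^{-3/4-\delta})$ for every $\delta>0$.*

*For each large $k$, the lower bounds are attained by $1/L$-cocoercive operators in dimension at most $\log_2k$. In particular, the exponent $3/4$ in Theorem 2.3 cannot be increased, even under (1.3) and the stronger assumption $R_k^{\rm aff}=O(k^{-1})$.*

*Proof.* The conditions (1.3) were checked after (3.1). The affine rate follows from Lemma 3.1 and (1.6).

For the upper bound on $R_k$, apply Lemma 2.2 with $b=a$ and $E=0$. By (3.1), the variation of $(a_k)_k$ on $[n-m,n]$, for $1\le m\le n/2$, is $O(mn^{-1-p}+n^{-1})=O(m^{1-p}/n)$. This is (A). Condition (B) holds with $Q=2$, because $\alpha_->p$.

For the lower bound, take $M$ from Lemma 3.4. By (3.4), the method (1.2) applied to $M$ from $v$ generates exactly the points $x^k,y^k$ defined above, for $k\le4n$. Also $\operatorname{dist}(v,\operatorname{zer}M)\le\|v\|=\sqrt{D^2+1}$, independently of $n$.

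Let $2n\le k\le4n$ and $\nu:=2^J\asymp\sqrt n$. Since $m_k\ge e^{-\kappa}$ and $\sigma<1$, Lemma 3.2 gives, for large $n$,
$$\|M(x^k)\|\ge c_\nu|\lambda_{\nu,k}||z_{\nu,k}|\ge C_\kappa^{-1}c_\nu\frac{\nu^{1-\sigma}}n\ge C_\kappa^{-1}c_\nu\,n^{-p}.\tag{3.14}$$
If $p>3/4$, choose $\gamma\in(\frac12,\sigma)$. Then the weights increase geometrically and $c_{2^J}\asymp1$. If $p=3/4$, choose $\gamma=\frac12+2\delta$, so that $c_{2^J}\asymp n^{-\delta}$.

Replacing $M$ by $tM(\cdot/t)$ and $v$ by $tv$, with $t>0$, preserves cocoercivity and multiplies all iterates and residuals by $t$. We may therefore normalize $\|v\|=1$. For a given large $k$, take $n:=\lfloor k/2\rfloor$. The dimension is $2J+1\le\log_2k$. ∎

The operator in Theorem 3.5 depends on $k$. A single operator loses at most a logarithm.

**Corollary 3.6 (An infinite dimensional example).** *In the setting of Theorem 3.5 with $p>3/4$, there are a $1/L$-cocoercive operator $M$ on $\ell^2$ with $M(0)=0$, an anchor $v=x^0$, and $c>0$ such that*
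$$\|M(x^k)\|\ge\frac{c}{k^p\log k}\qquad\text{for all sufficiently large }k.$$

*Proof.* Take the examples above with $n=2^j$, for all large $j$, and rescale the $j$-th so that its anchor has norm $1/j$. They vanish at $0$ and are $1/L$-cocoercive, so their direct sum is a $1/L$-cocoercive operator on $\ell^2$. The anchors form a vector of $\ell^2$, and (1.2) acts separately on each summand. For $2^{j+1}\le k\le2^{j+2}$, estimate (3.14) shows that the $j$-th component of the residual has norm at least $ck^{-p}/j$. ∎

**Remark 3.1 (Tightness of the abstract rate).** Let $\psi^k:=\frac12\|M(x^k)+\varepsilon^k(x^k-v)\|^2$. For each instance and each $\delta\in(0,1)$, [2, Theorem 2.3] provides $k_0$ and $C$ such that
$$\psi^{k+1}\le\frac{\psi^{k_0}}{\Gamma_k}+\frac C{\Gamma_k}\sum_{j=k_0}^k\Gamma_j\,\varepsilon^j\Big(\frac{\varepsilon^{j+1}-\varepsilon^j}{\theta\varepsilon^j}\Big)^2,\qquad\Gamma_k:=\prod_{l=k_0}^k\big(1-2(1-\delta)\theta\varepsilon^l\big)^{-1}.$$
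For (1.4), choose $\delta$ with $(1-\delta)\alpha_-\ge1$, so that $\Gamma_j/\Gamma_k=O((j/k)^2)$. By (3.1), the factor multiplying $\Gamma_j$ is $O(j^{-1-2p})$, except when $j+1$ is a power of $4$, where it is $O(j^{-2p})$. The estimate therefore gives $\psi^k=O(k^{-2p})$ and $\|M(x^k)\|=O(k^{-p})$. By Corollary 3.6, this exponent cannot be improved for any $p\in(3/4,1)$, even for cocoercive operators.

**Remark 3.2 (Choice of parameters).** The numerical study in [2, Section 2.3] singles out the parameters $\frac{\alpha_k}{\theta(k+\beta)}$ with $\alpha_k$ bounded and eventually at least $1$. Theorem 3.5 shows that this form does not guarantee the rate $O(k^{-1})$. The rate can fail even when (1.3) holds, $\alpha_k$ stays arbitrarily close to a given $\alpha>1$, and the method has rate $O(k^{-1})$ on all affine problems.

## 4 Conclusion

For G-EAG with a fixed step size below $1/L$, started at the anchor, the optimal rate on affine problems guarantees the rate $O(k^{-3/4})$ on monotone Lipschitz problems, and no larger exponent. Every exponent in $(3/4,1)$ occurs as the exact nonlinear rate of an admissible parameter sequence with optimal affine rate, and for these sequences the estimate of [2] has the right exponent.

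Some questions remain open. At $p=3/4$ our bounds differ by a factor $k^{o(1)}$. Our examples have logarithmically growing dimension, and we do not know the critical exponent in a fixed dimension or for saddle operators of convex-concave functions.

## Appendix: Classical Tools

**Lemma A.1 (Kusmin–Landau and van der Corput; Theorems 2.1 and 2.2 in [9]).** *Let $f$ be a real $C^2$ function on a bounded interval $I$ of length $|I|$, and let $\delta>0$. The following hold with absolute constants.*

*(i) If $f'$ is monotone and $\operatorname{dist}(f',2\pi\mathbb Z)\ge\delta$ on $I$, then $|\sum_{k\in I\cap\mathbb Z}e^{\mathrm if(k)}|\lesssim\delta^{-1}$.*

*(ii) If $\delta\le|f''|\le A\delta$ on $I$ and $\delta\le1$, then $|\sum_{k\in I\cap\mathbb Z}e^{\mathrm if(k)}|\lesssim A|I|\delta^{1/2}+\delta^{-1/2}$.*

**Lemma A.2 (Polynomial bounds).** *Let $q$ be a complex polynomial of degree at most $d$.*

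*(i) (Bernstein) We have $L|q'(0)|\le d\max_{[-L,L]}|q|$.*

*(ii) (Crouzeix and Palencia [5]) If $A$ is a bounded operator on a complex Hilbert space with numerical range $W(A)$, then $\|q(A)\|\le(1+\sqrt2)\sup_{W(A)}|q|$.*

**Lemma A.3 (Kirszbraun [12]).** *A nonexpansive map from a subset of $\mathbb R^d$ to $\mathbb R^d$ has a nonexpansive extension to $\mathbb R^d$.*
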